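\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{{\rm N}}
\newcommand{\Pj}{{\rm P}}
\newcommand{\Qj}{{\rm Q}}

\title{A one-contraction approach to the implicit sweeping process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of the existence and uniqueness theorem of Adly and
Haddad for the implicit sweeping process
$-\dot u(t)\in \Nc_{C(t)}(A\dot u(t)+Bu(t))$ in a Hilbert space. The velocity
is obtained as the fixed point of one explicit contraction, built from $A$, $B$
and the projection onto $C(t)$. The argument rests on the projection theorem and
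on Banach's principle. It does not discretize time, invert or factorize $A$,
solve an auxiliary variational inequality, or call on an existence theorem for
differential equations. As an application, we recover the unique solvability of
a quasistatic frictional contact problem.
\end{abstract}

\noindent{\bf Keywords} Implicit sweeping process, metric projection,
contraction principle, evolution variational inequalities, frictional contact.\\
\noindent{\bf AMS subject classifications} 34G25, 47H10, 47J22, 49J40, 74M10.
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Moreau's sweeping process \cite{M} describes a point carried along by a moving
closed convex subset $C(t)$ of a real Hilbert space $H$, according to the law
$$-\dot u(t)\in \Nc_{C(t)}(u(t)),$$
where $\Nc_{C(t)}$ is the normal cone of convex analysis. The point moves only
when the boundary pushes it. This model comes from elastoplasticity. For a
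viscoelastic body in frictional contact, the constraint bears instead on the sum
of a viscous force $A\dot u$ and an elastic force $Bu$. This led Adly and Haddad
\cite{AH} to the \emph{implicit sweeping process}
\begin{equation}\label{SP}
\left\{
\begin{array}{l}
-\dot u(t)\in \Nc_{C(t)}\big(A\dot u(t)+Bu(t)\big)\quad\text{a.e. }t\in[0,T],\\[1mm]
u(0)=u_0,
\end{array}
\right.
\end{equation}
which they studied under the following hypotheses.
\begin{description}
\item[$(\mathcal{SP}_1)$] The operators $A,B:H\to H$ are bounded, linear and
symmetric, and there is $\beta>0$ such that
$\langle Ax,x\rangle\ge\beta\|x\|^2$ and $\langle Bx,x\rangle\ge0$ for all
$x\in H$.
\item[$(\mathcal{SP}_2)$] The sets $C(t)\subset H$ are nonempty, closed and
convex, and their Hausdorff distances satisfy
$$d_H(C(t),C(s))\le v(t)-v(s)\qquad(0\le s\le t\le T),$$
where $v$ is nondecreasing and absolutely continuous, with $v(0)=0$.
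\end{description}
Their main result \cite[Theorem 3.1]{AH} states that \eqref{SP} has a unique
Lipschitz solution whenever $Bu_0\in C(0)$. Its proof truncates the moving set,
runs a catching-up scheme whose steps are solved by maximal monotone operator
theory, and passes to a weak limit.

Other approaches have since been found. Mig\'orski, Sofonea and Zeng \cite{MSZ}
combine a time discretization with a fixed point principle in order to treat
memory terms. Adly and Sofonea \cite{AS}, for the moving sets that arise in
contact mechanics, avoid discretization. They solve an elliptic variational
inequality at each time, estimate the dependence of its solution on the data,
and then apply a fixed point theorem for almost history-dependent operators.
Nacry and Sofonea \cite{NS1,NS2} also proceed through an auxiliary inclusion and
fixed point arguments. The simplest proof known to us, and the closest to ours,
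is that of Jourani and Vilches \cite{JV}, who show that \eqref{SP} is equivalent
to an ordinary differential equation. In our notation, such a reduction reads
\begin{equation}\label{ODE}
\dot u(t)=A^{-1/2}\big(\Pj_{A^{-1/2}C(t)}-I\big)\big(A^{-1/2}Bu(t)\big),
\end{equation}
where $\Pj$ denotes the metric projection. On this route one factorizes and
inverts $A$ (or changes the inner product), transforms the moving set and its
normal cones accordingly, and checks the regularity of the projection. One then
invokes the Cauchy--Lipschitz theorem, which is itself a contraction argument.

In each of these approaches the inclusion is first solved for the velocity at a
frozen time, and the evolution is dealt with afterwards. Our aim is to show that
the first stage can be left out. For every $\lambda>0$, the inclusion in
\eqref{SP} is merely another way of writing
\begin{equation}\label{idea}
\lambda\dot u(t)=\big(\Pj_{C(t)}-I\big)\big((A-\lambda I)\dot u(t)+Bu(t)\big).
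\end{equation}
Unlike \eqref{ODE}, this equation is still implicit, but that does no harm. The
map $\Pj_{C(t)}-I$ is nonexpansive, and $\|A-\lambda I\|<\lambda$ for large
$\lambda$. So the two-line estimate that proves the Cauchy--Lipschitz theorem
applies to \eqref{idea} as it stands. It gives existence, uniqueness and
Lipschitz continuity together.

The devices we use are classical. The shift by $\lambda I$ goes back to
Zarantonello \cite{Z} and to Lions and Stampacchia \cite{LS}. The
time-independent form of the iteration suggested by \eqref{idea} is He's
projection method for variant, or inverse, variational inequalities \cite{He}.
The weighted norm is Bielecki's \cite{Bi}, and the estimate to which we apply it
is of the almost history-dependent type of \cite[Definition 2.2]{AS}.
Lemma~\ref{lem} is the analogue for $\Pj_C-I$ of an inequality of Moreau
\cite{M} for $\Pj_C$. Our contribution is only to combine them into a single
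contraction for \eqref{SP}. The proof also yields $C^1$ regularity and dispenses
with the condition $Bu_0\in C(0)$, but we do not claim these refinements as new;
compare \cite{AS,JV,NS1}.

Section 2 fixes the notation and proves the one lemma that we need. The theorem
is stated and proved in Section 3. Section 4 applies it to frictional contact.

\section{Notation and preliminaries}

Throughout, $H$ is a real Hilbert space, not necessarily separable, and $I$ is
its identity map. For nonempty sets $C,D\subset H$ we write
$$d_C(x)=\inf_{c\in C}\|x-c\|,\qquad
d_H(C,D)=\max\Big\{\sup_{x\in D}d_C(x),\ \sup_{x\in C}d_D(x)\Big\}.$$
The triangle inequality gives
\begin{equation}\label{dist}
d_D(y)\le d_C(x)+\|x-y\|+d_H(C,D).
\end{equation}

Let $C$ be nonempty, closed and convex. Its normal cone at $x\in C$ is
$$\Nc_C(x)=\{\xi\in H:\langle\xi,c-x\rangle\le0\text{ for all }c\in C\},$$
and $\Nc_C(x)=\emptyset$ for $x\notin C$. By the projection theorem, every
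$x\in H$ has a unique nearest point $\Pj_C(x)$ in $C$, and $y=\Pj_C(x)$ if and
only if $x-y\in\Nc_C(y)$. We work with the displacement
$$\Qj_C(x):=\Pj_C(x)-x.$$
Thus $\|\Qj_C(x)\|=d_C(x)$, and
\begin{equation}\label{proj}
q=\Qj_C(x)\iff -q\in\Nc_C(x+q).
\end{equation}

We denote by $L^\infty$ the Banach space of (classes of) strongly measurable,
essentially bounded maps from $[0,T]$ to $H$. For $w\in L^\infty$ we set
$$u_w(t):=u_0+\int_0^tw(s)\,ds.$$
By the fundamental theorem of calculus in a Hilbert space \cite[Appendix]{B},
$w\mapsto u_w$ is a bijection from $L^\infty$ onto the set of Lipschitz maps
$u:[0,T]\to H$ with $u(0)=u_0$, and $\dot u_w=w$ a.e.

\begin{lemma}\label{lem}
Under $(\mathcal{SP}_2)$, the map $(t,x)\mapsto\Qj_{C(t)}(x)$ is nonexpansive in
$x$ and continuous on $[0,T]\times H$.
\end{lemma}

\begin{proof}
Put $p=\Qj_{C(t)}(x)$, $q=\Qj_{C(s)}(y)$ and $\delta=d_H(C(t),C(s))$. The point
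$y+q\in C(s)$ lies within $\delta$ of its projection $c$ onto $C(t)$, and
$\langle p,x+p-c\rangle\le0$ by \eqref{proj}. This gives the first of the
inequalities
$$\langle p,(x+p)-(y+q)\rangle\le\delta\|p\|,\qquad
\langle q,(y+q)-(x+p)\rangle\le\delta\|q\|,$$
and the second follows by symmetry. Their sum is
$$\|p-q\|^2+\langle p-q,x-y\rangle\le\delta(\|p\|+\|q\|).$$
Since $2\langle p-q,x-y\rangle\ge-\|p-q\|^2-\|x-y\|^2$, we obtain
$$\|p-q\|^2\le\|x-y\|^2+2\delta(\|p\|+\|q\|).$$
For $s=t$ this is nonexpansiveness. If $(s,y)\to(t,x)$, then $\delta\to0$ while
$\|q\|=d_{C(s)}(y)$ stays bounded by \eqref{dist}, so $q\to p$.
\end{proof}

\section{Main result}

The next statement contains \cite[Theorem 3.1]{AH}, which is its first assertion
in the case $Bu_0\in C(0)$.

\begin{theorem}\label{main}
Let $(\mathcal{SP}_1)$ and $(\mathcal{SP}_2)$ hold. For every $u_0\in H$,
problem \eqref{SP} has exactly one Lipschitz solution $u:[0,T]\to H$. This
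solution is of class $C^1$ and satisfies the inclusion at every $t\in[0,T]$.
\end{theorem}

\begin{proof}
Fix $\lambda>\|A\|^2/(2\beta)$. Expanding the square gives
\begin{equation}\label{shift}
\|Ax-\lambda x\|^2\le\big(\lambda^2-2\beta\lambda+\|A\|^2\big)\|x\|^2
\qquad(x\in H),
\end{equation}
so $\|A-\lambda I\|<\lambda$. We can therefore fix $k>0$ so large that
$$\theta:=\frac1\lambda\Big(\|A-\lambda I\|+\frac{\|B\|}{k}\Big)<1.$$

\noindent\textbf{Step 1}. The fixed point equation.
For $w\in L^\infty$ define
$$x_w(t):=(A-\lambda I)w(t)+Bu_w(t),\qquad
(\Phi w)(t):=\frac1\lambda\,\Qj_{C(t)}\big(x_w(t)\big).$$
By Lemma~\ref{lem}, $\Phi w$ is strongly measurable and
$\lambda\|(\Phi w)(t)\|\le\|x_w(t)\|+\max_s\|\Qj_{C(s)}(0)\|$. Hence $\Phi$ maps
$L^\infty$ into itself. Normal cones are invariant under multiplication by
positive numbers, so \eqref{proj} gives, at each $t$,
\begin{equation}\label{equiv}
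\begin{aligned}
-w(t)\in\Nc_{C(t)}\big(Aw(t)+Bu_w(t)\big)
&\iff-\lambda w(t)\in\Nc_{C(t)}\big(x_w(t)+\lambda w(t)\big)\\
&\iff w(t)=(\Phi w)(t).
\end{aligned}
\end{equation}
Thus the Lipschitz solutions of \eqref{SP} are exactly the maps $u_w$ for which
$w\in L^\infty$ is a fixed point of $\Phi$.

\medskip
\noindent\textbf{Step 2}. The contraction estimate.
Give $L^\infty$ the equivalent norm
$\|w\|_k:=\operatorname*{ess\,sup}_{t}e^{-kt}\|w(t)\|$. Since $\Qj_{C(t)}$ is
nonexpansive, for $w,z\in L^\infty$ and a.e. $t$ we have
\begin{align*}
\lambda\|(\Phi w)(t)-(\Phi z)(t)\|
&\le\|A-\lambda I\|\,\|w(t)-z(t)\|+\|B\|\int_0^t\|w(s)-z(s)\|\,ds\\
&\le\Big(\|A-\lambda I\|+\frac{\|B\|}{k}\Big)e^{kt}\,\|w-z\|_k.
\end{align*}
Hence $\|\Phi w-\Phi z\|_k\le\theta\|w-z\|_k$. By Banach's principle $\Phi$ has
exactly one fixed point $w$, which proves the first assertion.

The continuous maps form a closed subspace of $L^\infty$, and $\Phi$ preserves
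it by Lemma~\ref{lem}. So $w$ is continuous and $u_w$ is of class $C^1$. The
equality $w=\Phi w$ then holds at every $t$, and by \eqref{equiv} so does the
inclusion.
\end{proof}

The two remarks below are complements and play no part in the proof.

\begin{remark}
We have not used the symmetry of $A$ or $B$, nor the sign of $B$. Of the motion
of $C(\cdot)$ we have used only its continuity for $d_H$. Linearity is not
needed either. If $A$ and $B$ are Lipschitz maps and
$\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$, the same proof works, with
\eqref{shift} written for differences and operator norms read as Lipschitz
constants.
\end{remark}

\begin{remark}
Under $(\mathcal{SP}_1)$ and $(\mathcal{SP}_2)$, let $u$ be any absolutely
continuous solution of \eqref{SP}. For a.e. $t$ and all $c\in C(t)$,
$$\beta\|\dot u(t)\|^2\le\langle A\dot u(t),\dot u(t)\rangle
\le\langle c-Bu(t),\dot u(t)\rangle.$$
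Together with \eqref{dist}, this yields
$$\beta\|\dot u(t)\|\le d_{C(t)}(Bu(t))
\le d_{C(0)}(Bu_0)+v(t)+\|B\|\int_0^t\|\dot u(s)\|\,ds.$$
The right-hand side is bounded, so $u$ is Lipschitz and is the solution of
Theorem~\ref{main}. Gronwall's inequality now gives
$$\|\dot u(t)\|\le\frac{d_{C(0)}(Bu_0)+v(t)}{\beta}\,e^{\|B\|t/\beta}
\qquad(0\le t\le T).$$
For $Bu_0\in C(0)$, we recover the Lipschitz constant found in the proof in
\cite{AH}, without its factor $8$. Since $A\dot u(0)+Bu_0\in C(0)$, we also see
that $Bu_0\in C(0)$ holds exactly when $\dot u(0)=0$.
\end{remark}

\section{Application to a quasistatic frictional contact problem}

We finish with the application that motivated \cite{AH}, following the
reformulation given there. Let $\mathcal K\subset H$ be a nonempty closed convex
cone, let $j:\mathcal K\to\R$ be convex, positively homogeneous and Lipschitz,
and let $f\in W^{1,1}([0,T];H)$. One looks for $u$ with $u(0)=u_0$ such that,
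for a.e. $t$,
\begin{equation}\label{VI}
\left\{
\begin{array}{l}
\dot u(t)\in\mathcal K,\\[1mm]
\langle A\dot u(t)+Bu(t)-f(t),z-\dot u(t)\rangle+j(z)-j(\dot u(t))\ge0
\quad\forall z\in\mathcal K.
\end{array}
\right.
\end{equation}

\begin{corollary}\label{cor}
Let $(\mathcal{SP}_1)$ hold. For every $u_0\in H$, problem \eqref{VI} has
exactly one Lipschitz solution with $u(0)=u_0$, and it is of class $C^1$.
\end{corollary}

\begin{proof}
Extend $j$ by $+\infty$ outside $\mathcal K$. The extension $J$ is proper,
sublinear and lower semicontinuous. It is therefore the support function of the
nonempty closed convex set $D=\partial J(0)$, and
$\xi\in\partial J(w)$ if and only if $w\in\Nc_D(\xi)$. Now \eqref{VI} says that
$f(t)-A\dot u(t)-Bu(t)\in\partial J(\dot u(t))$, so it is the inclusion in
\eqref{SP} for $C(t)=f(t)-D$. These sets satisfy $(\mathcal{SP}_2)$ with
$v(t)=\int_0^t\|\dot f(s)\|\,ds$, and Theorem~\ref{main} applies.
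\end{proof}

\begin{example}[Antiplane shear with Tresca friction \cite{AH,SM}]
Let a bounded Lipschitz domain $\Omega\subset\R^2$ be the cross section of a
viscoelastic cylinder. Its boundary is divided into three measurable parts: a
clamped part $\Gamma_1$ of positive length, a loaded part $\Gamma_2$ and a
contact part $\Gamma_3$. Take
$H=\mathcal K=\{z\in H^1(\Omega):z=0\text{ on }\Gamma_1\}$ and
\begin{align*}
\langle Au,z\rangle&=\int_\Omega\eta\,\nabla u\cdot\nabla z\,dx,&
\langle Bu,z\rangle&=\int_\Omega\kappa\,\nabla u\cdot\nabla z\,dx,\\
j(z)&=\int_{\Gamma_3}g\,|z|\,d\Gamma,&
\langle f(t),z\rangle&=\int_\Omega f_0(t)z\,dx+\int_{\Gamma_2}f_2(t)z\,d\Gamma.
\end{align*}
Suppose that $\eta,\kappa\in L^\infty(\Omega)$ with $\eta\ge\eta^*>0$ and
$\kappa\ge0$, that $0\le g\in L^2(\Gamma_3)$, and that $f_0$ and $f_2$ are
$W^{1,1}$ in time with values in $L^2(\Omega)$ and $L^2(\Gamma_2)$. The
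Poincar\'e and trace inequalities give the hypotheses of Corollary~\ref{cor}.
Every initial displacement $u_0\in H$ thus determines a unique quasistatic
evolution.
\end{example}

\end{document}
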